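# Identifiability in hidden Markov models with a positive definite kernel or a regular state space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the identifiability theorem of Dumont and Le Corff. A random walk on a compact Lipschitz ball $K$, with a strictly monotone radial kernel of unknown scale, is observed through an unknown $C^1$ embedding $f_\star$ and Gaussian noise. Their theorem asserts that the law of two consecutive observations determines the scale, and determines $f_\star$ up to an isometry among all $C^1$ functions $f$. Its proof tacitly assumes that $f(\partial K)\subset f_\star(\partial K)$. We give a much shorter proof under this condition. We also prove the theorem without it when the scale is known, when the kernel is strictly positive definite, and when $K$ has a $C^1$ boundary, is planar with a piecewise $C^1$ boundary, or is a convex polytope. For an arbitrary kernel on an arbitrary $K$, the theorem is neither proved nor disproved here.

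## 1 Introduction

In a hidden Markov model, a Markov chain $\{X_k\}_{k\ge0}$ is accessible only through noisy measurements $\{Y_k\}_{k\ge0}$. In this paper, the chain is a random walk on a compact set $K\subset\mathbb R^m$ with an unknown scale $a_\star$, and $Y_k=f_\star(X_k)+\epsilon_k$ for an unknown function $f_\star$.

When $f_\star$ is the identity, [6] estimates the transition density, and [4] studies identifiability with an unknown noise distribution. The model with an unknown $f_\star$ was introduced in [2] and extended in [3]. The main result of [2], its Theorem 3.1, states that a pair $(f,b)$ giving the same law of $(Y_0,Y_1)$ as $(f_\star,a_\star)$ satisfies $b=a_\star$ and $f=f_\star\circ\phi$ for an isometry $\phi$ of $K$.

The proof in [2] has a gap. Its Lemma 3.3 treats the image under $\phi=f_\star^{-1}\circ f$ of a neighbourhood of $x$ in $K$ as a neighbourhood of $\phi(x)$ in $K$. This fails if $\phi$ sends a boundary point to the interior, and the argument does not exclude that possibility. Section 4 shows that the facts used in that proof do not imply its conclusion.

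The results of this paper are the following, under the assumptions of [2].

- Theorem 3.1 proves the statement when $f(\partial K)\subset f_\star(\partial K)$, which is the case that the argument of [2] covers. It also shows that $b\le a_\star$ always holds, and that $b=a_\star$ suffices for the conclusion.
- Theorem 3.3 proves the statement with no extra condition on $(f,b)$ in two situations. Either the kernel is strictly positive definite and $K$ is arbitrary, or the kernel is arbitrary and $K$ is $C^1$, planar and piecewise $C^1$, or a convex polytope.

**This falls short of the full statement of [2].** The case not settled is that of $b<a_\star$, with a kernel that is not strictly positive definite and a set $K$ outside these three classes.

The reduction to $\phi$ and the plan of proving that $\phi$ is locally invertible, then injective, then isometric are due to [2]. The simplification lies in the steps. A comparison of volumes replaces Sard's theorem and the area formula. One normalisation of the pair density replaces Schauder's theorem and a three-point functional equation. Evaluating a kernel on the diagonal to remove unknown factors is already done in [2], and [8] uses a related argument in contrastive learning. Our treatment of $b=a_\star$ is the classical equality case of the data processing inequality [1], for the $\chi^2$ divergence.

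Section 2 describes the model and Section 3 gives the results. Section 4 contains the example, and Section 5 proves two intermediate lemmas.

## 2 Model and definitions

Let $\mu$ be the Lebesgue measure and let $K\subset\mathbb R^m$ satisfy $\mu(K)>0$. Let $q:[0,\infty)\to(0,\infty)$ be continuous and strictly monotone. For $0<c\le\infty$, with the convention $t/\infty=0$, define on $K^2$

$$
\pi_c(x,x')=\frac{q(\|x-x'\|/c)}{Z_c},\qquad Z_c=\int_{K^2}q(\|x-x'\|/c)\,dx\,dx' .
$$

This is the density of two consecutive states of the stationary chain whose transition density is proportional to $q(\|x-x'\|/c)$. Its marginal density is denoted by $\nu_c$. The noise variables are i.i.d., independent of the chain, with the density $g$ of $\mathcal N(0,\sigma^2I_\ell)$. For $f:K\to\mathbb R^\ell$, two consecutive observations have the density

$$
p_{f,c}(y,y')=\int_{K^2}g(y-f(x))\,g(y'-f(x'))\,\pi_c(x,x')\,dx\,dx' .
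$$

A function on $K$ is $C^1$ if it has a $C^1$ extension to a neighbourhood of $K$. The assumptions are those of [2], except that Sobolev regularity of $f_\star$ is not needed.

**H1** The chain is stationary, with scale $0<a_\star<\infty$.

**H2** $K$ is compact, is homeomorphic to a convex subset of $\mathbb R^m$, and has a locally Lipschitz boundary.

**H3** $f_\star$ is $C^1$ and injective on $K$, and its differential is injective at each point of $K$.

*Remark 2.1.* By H2, $\mu(\partial K)=0$, so the interior $K^\circ$ is not empty. By invariance of domain [5, Theorem 2B.3], a homeomorphism between subsets of $\mathbb R^m$ maps interior onto interior. Hence $K$ is the closure of $K^\circ$, the set $K^\circ$ is connected and simply connected, and $\partial K$ is connected if $m\ge2$.

For a positive function $F$ of two variables, set

$$
\widetilde F(x,x')=\frac{F(x,x')}{\sqrt{F(x,x)F(x',x')}} .
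$$

Multiplying $F$ by $u(x)u(x')$, with $u>0$, does not change $\widetilde F$. Moreover,

$$
\widetilde\pi_c(x,x')=q(\|x-x'\|/c)/q(0). \tag{1}
$$

The kernel $q$ is *strictly positive definite* if $\sum_{i,j}c_ic_j\,q(\|x_i-x_j\|)>0$ for all distinct $x_1,\dots,x_N\in\mathbb R^m$ and all nonzero $(c_1,\dots,c_N)\in\mathbb R^N$. This holds for every nonconstant mixture of the functions $e^{-st^2}$, $s\ge0$; see [7]. Examples are the Gaussian kernel used in the experiments of [2] and the kernel $e^{-t}$ used in those of [3].

## 3 Main results

In the proofs we write $a=a_\star$, and $D$ is the diameter of $K$.

### 3.1 Identifiability under a boundary condition

**Theorem 3.1.** *Assume H1–3. Let $f:K\to\mathbb R^\ell$ be $C^1$ and let $0<b\le\infty$. Suppose that $p_{f,b}=p_{f_\star,a_\star}$, that is, their Hellinger distance is zero. Then $b\le a_\star$, and the following statements are equivalent.*

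- *(a) $b=a_\star$ and $f=f_\star\circ\phi$ for an isometry $\phi$ of $K$.*
- *(b) $f(\partial K)\subset f_\star(\partial K)$.*
- *(c) $b=a_\star$.*

*Proof.* We use the following lemma, which is proved in Section 5.1.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, $\phi=f_\star^{-1}\circ f$ is a well-defined continuous map of $K$ onto $K$, and $\phi\times\phi$ sends $\pi_b$ to $\pi_a$. In addition:*

*(i) $\phi$ has local $C^1$ extensions, and $J=|\det D\phi|$ is continuous and positive on $K$.*

*(ii) Each $z\in K$ has a finite fibre $\{x_1,\dots,x_N\}$. There are an open ball $B$ centred at $z$ and $C^1$ diffeomorphisms $\psi_i$ of $B$ onto disjoint open sets such that $\psi_i(z)=x_i$ and*

$$
\phi^{-1}(y)=K\cap\{\psi_1(y),\dots,\psi_N(y)\},\qquad y\in B .
$$

*(iii) $\phi(K^\circ)\subset K^\circ$ and $\partial K\subset\phi(\partial K)$. The set $G=K\setminus\phi(\partial K)$ is open and dense in $K$, the map $\phi:\phi^{-1}(G)\to G$ is a covering, and for all $y,y'\in G$,*

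$$
\pi_a(y,y')=\sum_{\phi(x)=y}\ \sum_{\phi(x')=y'}\frac{\pi_b(x,x')}{J(x)J(x')} . \tag{2}
$$

Suppose that $y,y'\in G$ each have a single preimage, $x$ and $x'$. Applying (2) to $(y,y')$, $(y,y)$ and $(y',y')$ gives $\widetilde\pi_a(y,y')=\widetilde\pi_b(x,x')$. By (1) and the injectivity of $q$,

$$
\|y-y'\|/a=\|x-x'\|/b . \tag{3}
$$

**(b) implies (a).** Statement (b) means that $\phi(\partial K)\subset\partial K$. Then $G=\phi^{-1}(G)=K^\circ$. A covering of a simply connected space by a path-connected space has one sheet [5, Proposition 1.32]. Thus (3) gives $\|\phi(x)-\phi(x')\|/a=\|x-x'\|/b$ on $K^\circ$, and then on $K$ by continuity. Since $\phi$ is onto, taking suprema yields $D/a=D/b$. Therefore $b=a$ and $\phi$ is an isometry.

This paragraph, together with (3) and Lemma 3.2, replaces the whole argument of [2]. The rest of the proof concerns the additional statements.

**Proof that $b\le a$.** Suppose that $q$ decreases, and let $w(y)=\sum_{\phi(x)=y}1/J(x)$. By (2), for $y,y'\in G$,

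$$
\pi_a(y,y')\ge w(y)w(y')\,q(D/b)/Z_b,\qquad \pi_a(y,y)\le w(y)^2q(0)/Z_b .
$$

Hence $\widetilde\pi_a(y,y')\ge q(D/b)/q(0)$, which by (1) means $\|y-y'\|/a\le D/b$. If $q$ increases, the bounds on $\pi_a$ and $\widetilde\pi_a$ are reversed and the conclusion is the same. As $G$ is dense, $D/a\le D/b$.

**(c) implies (a).** Let $\rho$ be the law with density $\nu_a(x)\nu_a(x')$, and set

$$
R(x,x')=\frac{\pi_a(x,x')}{\nu_a(x)\nu_a(x')},\qquad S=R\circ(\phi\times\phi).
$$

When $b=a$, the map $\phi\times\phi$ preserves $\pi_a$, and therefore also $\rho$. Thus

$$
\int S^2\,d\rho=\int R^2\,d\rho,\qquad \int RS\,d\rho=\int S\,\pi_a=\int R\,\pi_a=\int R^2\,d\rho .
$$

It follows that $\int(R-S)^2d\rho=0$, so $R=S$ on $K^2$ by continuity. Since $\widetilde R=\widetilde\pi_a$, (1) shows that $\phi$ preserves distances.

Finally, (a) contains (c), and (a) implies (b) by invariance of domain. ∎

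### 3.2 Removing the boundary condition

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, $b=a_\star$ and $f=f_\star\circ\phi$ for an isometry $\phi$ of $K$ in each of the following cases.*

1. *$q$ is strictly positive definite.*
2. *$\partial K$ is $C^1$. This includes every $K$ when $m=1$.*
3. *$m=2$ and $\partial K$ consists of finitely many regular $C^1$ arcs.*
4. *$K$ is a convex polytope.*

*Proof.* By Theorem 3.1, $b$ is finite, and it suffices to prove either that $b=a$ or that

$$
O=\{x\in\partial K:\ \phi(x)\in K^\circ\}
$$

is empty. Fix $z\in K$ and use the notation of Lemma 3.2(ii). Call $I\subset\{1,\dots,N\}$ *active at $z$* if there is a sequence $y_n\to z$ in $G\cap B$ with $\{i:\psi_i(y_n)\in K\}=I$ for all $n$. The next lemma is proved in Section 5.2.

**Lemma 3.4.** *If $I$ and $I'$ are active at $z$, then*

$$
\sum_{i\in I}\sum_{j\in I'}\frac{\pi_b(x_i,x_j)}{J(x_i)J(x_j)}=\pi_a(z,z). \tag{4}
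$$

*If $x_k$ lies in the closure of $O$, then some active set contains $k$ and some active set omits $k$.*

**Case 1.** Suppose that $O$ contains a point, and label it $x_k$ in its fibre. Take active sets $I\ni k$ and $I'\not\ni k$, and put $c_i=(\mathbf 1_I(i)-\mathbf 1_{I'}(i))/J(x_i)$. Expanding and applying (4) to each of the four terms gives

$$
\sum_{i,j}c_ic_j\,\pi_b(x_i,x_j)=0 .
$$

Since $c_k\ne0$, this contradicts strict positive definiteness. Hence $O$ is empty.

For the other cases, let $T_x$ be the tangent cone of $K$ at $x$. Since $\phi(K)\subset K$,

$$
D\phi(x)\,T_x\subset T_{\phi(x)} . \tag{5}
$$

In Cases 3 and 4, let $V$ be the finite set of points whose tangent cone contains no line. By (5) and the invertibility of $D\phi$, the fibres over $V$ lie in $V$. They are nonempty and disjoint, so

$$
\text{each point of }V\text{ has exactly one preimage, and }\phi(V)=V. \tag{6}
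$$

**Cases 2 and 3.** If $m=1$, then $\phi$ is a strictly monotone map of an interval onto itself, so $O$ is empty. Let $m\ge2$. The set $O$ is open in the connected set $\partial K$, and $O\neq\partial K$ because $\partial K\subset\phi(\partial K)$. It remains to prove that $O$ is closed.

Suppose that $x_k\in\overline O\setminus O$. Then $z=\phi(x_k)$ and all the $x_i$ lie in $\partial K$. We claim that some vector $v$ is interior to all the cones $C_i=D\phi(x_i)T_{x_i}$.

- In Case 2, the $C_i$ are half-spaces contained in the half-space $T_z$. They all equal $T_z$, which proves the claim.
- In Case 3, tangent cones at boundary points are sectors with angle in $(0,2\pi)$, since H2 excludes cusps. If $z\in V$, then $N=1$ by (6) and the claim is clear. Otherwise no $x_i$ lies in $V$, so each $C_i$ is a subsector of $T_z$ with angle at least $\pi$. The bisector of $T_z$ is interior to all of them.

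For small $t>0$, all the points $\psi_i(z+tv)$ therefore lie in $K^\circ$. So $z$ is in the closure of the open set $\bigcap_i\psi_i^{-1}(K^\circ)\subset K$. As $G$ is dense in $K$, the full set $\{1,\dots,N\}$ is active.

By Lemma 3.4, a proper subset is also active. Applying (4) with $I=I'$ to each of these two sets gives the same sum. This is impossible because all terms are positive.

**Case 4.** Let $z$ be a vertex. By (6), $N=1$. Choose an open ball $W\subset B\cap G$. By (3), $\psi_1$ multiplies distances on $W$ by $b/a$, so $1/J=(b/a)^m$ on $\psi_1(W)$. Taking $y=y'\in W$ in (2) gives

$$
a^{-2m}Z_a=b^{-2m}Z_b .
$$

Place the origin in $K$. Then

$$
c^{-2m}Z_c=\int_{(K/c)^2}q(\|u-u'\|)\,du\,du' .
$$

This is strictly decreasing in $c$, since $q>0$ and the sets $K/c$ are nested with strictly decreasing volume. Hence $b=a$. ∎

## 4 An example

The proof of [2, Lemma 3.3] uses only that $\phi$ is a $C^1$ map of the compact set $K$ onto itself with a nonvanishing Jacobian. Such a map need not be a covering, even when $K$ is the closed unit disc of $\mathbb C$.

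Let $P(u)=u^3-3u$, whose critical points are $\pm1$. For large $r$, the set $\{|P|\le r\}$ is a smooth, nearly round disc. Cut two notches into it, within distance $1/4$ of the half-lines $\{\pm1+it:t\ge0\}$, so as to leave a smooth closed Jordan domain $E$ that avoids $\pm1$.

For $|y|\le r$, the three roots of $P(u)=y$ sum to zero. They cannot all lie in the notches, since their real parts would then sum to within $3/4$ of an odd integer. Hence $P(E)=\{|y|\le r\}$. Moreover, $E$ contains the three roots $0,\pm\sqrt3$ of $P$.

Let $\chi:K\to E$ be a smooth diffeomorphism. Then $\phi=(P\circ\chi)/r$ maps $K$ onto $K$, has a nonvanishing Jacobian, and is not injective. As $K$ is simply connected, $\phi$ is not a covering.

This example does not refute [2, Theorem 3.1], because $\phi$ does not send any $\pi_b$ to $\pi_{a_\star}$. It does send the uniform law to a density bounded above and below by positive constants. With independent states, it therefore contradicts the bijectivity asserted in Propositions 4.1 and 4.3 of the arXiv version of [3], so those statements cannot be used to close the gap.

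## 5 Proofs

### 5.1 Proof of Lemma 3.2

The characteristic function of $g$ does not vanish. Hence the image of $\pi_b$ under $f\times f$ equals the image of $\pi_a$ under $f_\star\times f_\star$. Comparing supports gives $f(K)=f_\star(K)$. Since $f_\star$ is a homeomorphism onto its image, $\phi$ is continuous and onto, and $\phi\times\phi$ sends $\pi_b$ to $\pi_a$. In particular, $\phi$ sends $\nu_b$ to $\nu_a$.

(i) Given $x\in K$, choose a linear map $L$ with $L\,Df_\star(\phi(x))=I_m$. Then $L\circ f_\star$ is invertible near $\phi(x)$, and $(L\circ f_\star)^{-1}\circ L\circ f$ is a $C^1$ extension of $\phi$ near $x$. Since $K^\circ$ is dense in $K$, the differential $D\phi$ is well defined and continuous on $K$.

Let $A\subset K^\circ$ be a closed ball with centre $x$ and radius $r$. Its image lies within distance $o(r)$ of the ellipsoid $\phi(x)+D\phi(x)(A-x)$. As $r\to0$,

$$
(\min\nu_b)\,\mu(A)\le\int_A\nu_b\le\int_{\phi(A)}\nu_a\le(\max\nu_a)\,(J(x)+o(1))\,\mu(A).
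$$

Thus $J\ge\min\nu_b/\max\nu_a>0$ on $K^\circ$, and on $K$ by continuity.

(ii) By the inverse function theorem, the fibre of $z$ is discrete, hence finite. Its points have disjoint open neighbourhoods $U_i$ on which $\phi$ extends to diffeomorphisms $\phi_i$. Choose $B\subset\bigcap_i\phi_i(U_i)$ disjoint from the compact set $\phi(K\setminus\bigcup_iU_i)$, and let $\psi_i=\phi_i^{-1}|_B$.

(iii) The map $\phi$ is open on $K^\circ$, so $\phi(K^\circ)\subset K^\circ$. Surjectivity then gives $\partial K\subset\phi(\partial K)$. The set $\phi(\partial K)$ is compact, and it is negligible because $\phi$ is locally Lipschitz. Hence $G$ is open and dense in $K$.

If $z\in G$, all the $x_i$ are interior points, and we may shrink $B$ so that $B\subset G$ and $\psi_i(B)\subset K^\circ$ for all $i$. Then $B$ is evenly covered. On a product of two such balls, the change of variables formula gives (2) almost everywhere. Both sides are continuous there, so (2) holds everywhere on $G^2$. ∎

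### 5.2 Proof of Lemma 3.4

Apply (2) to $(y_n,y'_n)$, where the two sequences realise $I$ and $I'$. Letting $n\to\infty$ gives (4).

For the second statement, consider the open subsets of $K^\circ$

$$
A_+=\{y\in B:\psi_k(y)\in K^\circ\},\qquad A_-=\{y\in B\cap K^\circ:\psi_k(y)\notin K\}.
$$

Since $x_k$ is a limit of interior points, $z\in\overline{A_+}$. Each $x\in O\cap\psi_k(B)$ is a limit of points outside $K$. Their images under $\psi_k^{-1}$ tend to $\phi(x)\in K^\circ$, so $\phi(x)\in\overline{A_-}$. Letting $x\to x_k$ gives $z\in\overline{A_-}$.

As $G$ is dense in $K$, the point $z$ can be approached within $G\cap A_+$ and within $G\cap A_-$. Passing to subsequences on which $\{i:\psi_i(y)\in K\}$ is constant gives an active set containing $k$ and an active set omitting $k$. ∎
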